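\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}

\newcommand{\bb}{{\bf b}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cN}{{\cal N}}
\newcommand{\oW}{\overline{\cal W}}
\newcommand{\oG}{\overline{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\term}[1]{\underline{\emph{#1}}}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\bf When weight scaling works \\ for dropout in deep networks}
\author{Claude}
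\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout trains a random network, but predictions are made with a
deterministic one obtained by weight scaling. We prove that this practice is
sound for optimally trained ReLU networks of any depth, provided that training
includes weight decay. For every distribution with finite second moments, every
minimizer of the criterion with hidden-node dropout and weight decay agrees with
the mean of its dropout ensemble, at every input, up to an error that vanishes
polynomially in the width $n$. If the decay is relaxed slowly, the risk of the
deterministic network tends to the Bayes risk.
We also find how much weight decay is needed. On a finite data set, a strength
$\lambda\gg 1/n$ suffices at every depth. When $\lambda\ll 1/n$, weight scaling
remains sound with two hidden layers, but with three or more a nearly optimal
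network can have arbitrarily large risk. Finally, if the inputs are dropped as
well, then on common continuous distributions the trained networks converge to
the wrong function: $f(p\bx)$, where $f$ is the regression function and $p$ is
the keep probability.
\end{abstract}

\section{Introduction}

The network that won the 2012 ImageNet challenge was trained with dropout and
weight decay \cite{KSH12}. Its predictions, however, came from a computation
that training had never evaluated. During training, dropout deletes a random
set of nodes at each step. At prediction time all nodes are present, and their
outputs are scaled to match their expected size in training
\cite{HSKSS12,Sri14}. This \term{weight scaling} rule is meant to approximate
the average of the exponentially many thinned networks, and it is the standard
way to use a network trained with dropout.

For linear networks the rule is exact. For deep nonlinear networks it works well
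in experiments \cite{WGCB14}, but Goodfellow, et al
\cite[Section 7.12]{GBC16} note the lack of a theoretical argument for it.
Manita, et al \cite{Man22} ask why training the random network should produce
a good deterministic network at all.

This question underlies the study of dropout's inductive bias by Helmbold
and Long \cite{HL18}. Their \emph{dropout aversion} is the excess risk of the
deterministic network at a minimizer of the dropout criterion. With a
traditional regularizer, the criterion bounds the risk from above. They showed
that this fails for dropout in deep networks, and that minimizers use negative
weights to suppress the dropout noise. Suppressing the noise can break weight
scaling: on the all-ones input, the ensemble mean of the $K$-input network that
they construct is $2(1-2^{-K})$ times its deterministic output.

In this paper we determine when optimizing the training criterion makes weight
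scaling correct. Write $n$ for the width and $\lambda$ for the strength of
weight decay. Our results are the following.

\begin{itemize}
\item \emph{With weight decay, weight scaling is accurate at every depth and for
every distribution} (Theorem~\ref{t:main}). For fixed $\lambda>0$, every
minimizer is within $O(n^{-1/4})$ of its ensemble mean. The bound holds at all
inputs, including those far from the data, and its constant does not depend on
the number of features or examples. It extends to the cross-entropy loss. It
also implies that dropout with weight decay and weight scaling is a universally
consistent learning method for bounded data (Theorem~\ref{t:sample}).
\item \emph{The amount of weight decay needed has order $1/n$}
(Theorem~\ref{t:threshold}). On a finite data set, if $\lambda\to0$ and
$n\lambda\to\infty$, then all nearly optimal networks approach the Bayes risk.
If $n\lambda\to0$ and there are at least three hidden layers, their risk can
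diverge, although their ensemble means still approach the Bayes risk.
\item \emph{Two hidden layers need no weight decay}
(Theorem~\ref{t:three}). Weight scaling is already inexact at this depth, but
on finite data sets the dropout criterion alone drives its error to zero.
\item \emph{Dropping inputs makes the method inconsistent}
(Theorem~\ref{t:inputs}). For example, if the label is the sum of inputs drawn
uniformly from a cube, and half of the nodes are dropped, then the trained
networks converge to half of the sum.
\end{itemize}

The main proof starts from an identity. The criterion with dropout and weight
decay is exactly the average, over suitably rescaled subnetworks, of the
criterion with weight decay alone. At a wide minimizer, most subnetworks must
therefore be nearly optimal for weight decay, which requires their adjacent
layers to have nearly equal norms. A node with large weights makes this
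impossible, since its presence or absence changes the norm entering the next
layer but not the norm leaving it. So every node is light, and the dropout noise
averages out before it reaches a nonlinearity.

As in \cite{HL18}, we analyze fully connected ReLU networks through the global
(near-)minimizers of the training criterion. We make no claim about which
networks a particular optimizer finds.

\subsection*{Related work}

Baldi and Sadowski \cite{BS14} approximate the ensemble mean one layer at a time
and estimate the error of each step. Ma, et al \cite{Ma17} bound the error of
weight scaling in a deep network in terms of assumed bounds on the error and
variance at each layer, and add a new penalty to make it small. Manita, et al
\cite{Man22} prove that some networks approximate a given function in both the
random and the deterministic mode, and give an example that succeeds only in the
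random mode. Yao \cite{Yao26} gives approximation rates for the random mode under
edge dropout. None of these results shows that minimizing the usual criterion
makes weight scaling accurate.

Shevchenko and Mondelli \cite{SM20} show that wide networks trained by SGD in a
mean-field parameterization are stable under the removal of nodes, with bounds
that deteriorate with the training time. Large-network limits of dropout
training are studied in \cite{CMY25,MC26}. In that line of work the influence of
each node is small because of the parameterization and initialization. We allow
arbitrary weights and derive small influence from optimality.

Mianjy, et al \cite{MAV18} prove that dropout equalizes the hidden nodes of a
linear network with one hidden layer. Mianjy and Arora \cite{MA19} treat deep
linear networks, and Arora, et al \cite{ABMS21} prove generalization bounds for
one hidden layer of ReLUs. Weight scaling is exact in all three settings.

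We use two standard tools: weight decay favors balanced layers
\cite{NTS15,PN23}, and networks of bounded norm can be approximated by Maurey's
sampling method \cite{Pis81,BK18}. The idea of spending hidden nodes to cancel
dropout noise is from \cite{HL18}. Salem, et al \cite{SBZ20} use dropout to
trigger a backdoor. Our counterexample is triggered by its absence.

Section~\ref{s:prelim} gives the definitions. Section~\ref{s:main} proves the
main theorem, and Section~\ref{s:consequences} applies it to random samples,
other losses and input dropout. Section~\ref{s:threshold} locates the threshold
for weight decay, and Section~\ref{s:conclusions} concludes.

\section{Preliminaries}
\label{s:prelim}

A network $\cW=(W_1,\bb_1,\dots,W_{d-1},\bb_{d-1},W_d,b)$ of \term{depth}
$d\ge2$ has $K$ inputs, $d-1$ hidden layers with activation function
$\sigma(a)=\max(0,a)$, and a linear output. It has \term{width} $n$ if every
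hidden layer has $n$ nodes. Narrower layers can be padded with nodes whose
parameters are all zero. We write $\|\cW\|^2$ for the sum of the squares of all
parameters except the output bias $b$. Unlike \cite{HL18}, we include the hidden
biases, for a reason explained in Section~\ref{s:deep}.

For node $i$ of hidden layer $j$, let $\alpha_{ji}$ be the sum of the squares of
its incoming weights and bias, and let $\beta_{ji}$ be the sum of the squares of
its outgoing weights. Thus $\sum_i(\alpha_{ji}+\beta_{ji})\le\|\cW\|^2$ for
each $j$.

Given non-negative \term{gates} $s=(s_{ji})$, let $\cD(\cW,\bx,s)$ be the output
on $\bx$ when the value of each hidden node is multiplied by its gate. Fix a keep
probability $p\in(0,1)$, and put $q=1-p$ and $\nu=q/p$. The
\term{dropout gates} $\xi_{ji}$ are independent, equal to $1/p$ with probability
$p$ and to $0$ otherwise. They have mean $1$ and variance $\nu$. Inputs are
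dropped only in Section~\ref{s:inputs}. With this normalization, the
weight-scaled prediction and the \term{ensemble mean} are
\[
\cW(\bx)=\cD(\cW,\bx,{\bf 1})
\qquad\mbox{and}\qquad
\oW(\bx)=\E_\xi\,\cD(\cW,\bx,\xi).
\]

To \term{weight a node} by $c\ge0$ is to multiply its incoming weights, its bias
and its outgoing weights by $\sqrt c$. Since $\sigma$ is positively homogeneous,
this affects the output exactly as a gate $c$ would. A \term{block} of size $k$
replaces a node by $k$ copies, each weighted by $1/k$. This does not change
$\|\cW\|$. Under dropout, the block acts as the original node with a gate equal
to the average of $k$ dropout gates.

Examples $(\bx,y)$ come from a distribution $P$ with
$\E(\|\bx\|^2+y^2)<\infty$, which may be the empirical distribution of a sample.
Let $f(\bx)=\E(y\mid\bx)$, and let $R^*=\E(f(\bx)-y)^2$ be the Bayes risk. The
\term{risk} and the \term{dropout criterion} are
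$R(\cW)=\E(\cW(\bx)-y)^2$ and $J_D(\cW)=\E(\cD(\cW,\bx,\xi)-y)^2$.
We write $\|g\|_P=(\E g^2)^{1/2}$, where the expectation includes the gates if
$g$ depends on them. Then
\begin{equation}
\label{e:excess}
R(\cW)-R^*=\|\cW-f\|_P^2,\qquad
J_D(\cW)-R^*=\|\cD(\cW,\cdot,\xi)-f\|_P^2\ \ge\ \|\oW-f\|_P^2 .
\end{equation}
The \term{training criterion} and the \term{$L_2$ criterion} are
\[
J_\lambda(\cW)=J_D(\cW)+\frac\lambda2\|\cW\|^2
\qquad\mbox{and}\qquad
J_2(\cW)=R(\cW)+\frac\lambda2\|\cW\|^2 .
\]
For $\lambda>0$, the training criterion is continuous and coercive, so it has a
minimizer at each width.

Let $J_2^*$ be the infimum of $J_2$ over depth-$d$ networks of \emph{all} widths.
Networks with one hidden layer and a bounded non-constant activation function
are dense in $L^2$ of any finite measure on $\R^K$ \cite{Hor91}. Applying this to
$\sigma(a)-\sigma(a-1)$, and adding layers that copy the hidden values, shows that
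depth-$d$ ReLU networks approximate $f$ arbitrarily well in $\|\cdot\|_P$. Hence
$J_2^*\to R^*$ as $\lambda\to0$.

\begin{definition}
Let $e(n,\lambda)$ be the infimum of $J_\lambda(\cW)-R^*$ over networks of
width $n$. A width-$n$ network is an \term{$\eta$-minimizer} if
$J_\lambda(\cW)-R^*\le(1+\eta)\,e(n,\lambda)$.
\end{definition}

Throughout, $C\ge1$ denotes a constant, possibly different at each occurrence,
that depends only on $d$, $p$ and an upper bound on $\E(\|\bx\|^2+y^2)$.

\section{Weight scaling is accurate at the optimum}
\label{s:main}

\begin{theorem}
\label{t:main}
Let $0<\lambda\le1$ and $n\ge C\lambda^{-3d}$, and put
$\eps=(\lambda^{3d}n)^{-1/4}$. Every minimizer $\cW$ of $J_\lambda$ at width $n$
satisfies
\begin{itemize}
\item[(a)] $|\cW(\bx)-\oW(\bx)|\le C\eps\,(1+\|\bx\|)$ for all $\bx\in\R^K$;
\item[(b)] $\alpha_{ji}+\beta_{ji}\le C\eps$ for every node in hidden layers
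$1,\dots,d-2$;
\item[(c)] $J_2(\cW)\le J_2^*+C\eps$.
\end{itemize}
In particular, if $\lambda_n\to0$ and $n\lambda_n^{3d}\to\infty$, then for every
$P$ and every sequence of minimizers, $R(\cW_n)\to R^*$.
\end{theorem}

A bounded norm and a small dropout variance do not by themselves imply (a); see
Lemma~\ref{l:switch}. The proof instead controls the following quantity.

\begin{definition}
The \term{concentration} of $\cW$ is
$S(\cW)=\sum_{j=1}^{d-2}\sum_i(\alpha_{ji}+\beta_{ji})^2$.
\end{definition}

The last hidden layer is left out because its gates do not affect $\oW$.
We first show that $J_\lambda(\cW)$ exceeds $J_2^*$ by an amount proportional to
$S(\cW)$. We then show that $S(\cW)$ bounds the error of weight scaling, and that
wide networks can bring $J_\lambda$ close to $J_2^*$.

\subsection{The cost of heavy nodes}

Let $\cW^\xi$ be the network obtained from $\cW$ by weighting each hidden node by
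its dropout gate.

\begin{lemma}
\label{l:identity}
For every $\cW$, we have $J_\lambda(\cW)=\E_\xi\,J_2(\cW^\xi)$.
\end{lemma}
{\bf Proof:} Since $\cW^\xi(\bx)=\cD(\cW,\bx,\xi)$, we have
$\E R(\cW^\xi)=J_D(\cW)$. In passing to $\cW^\xi$, the square of each penalized
parameter is multiplied by one gate, or by the product of two gates from
different layers. Either factor has mean $1$, so $\E\|\cW^\xi\|^2=\|\cW\|^2$.
\qed

\begin{lemma}
\label{l:lower}
For every $\cW$ with $\|\cW\|>0$,
\[
J_\lambda(\cW)\ \ge\ J_2^*+\frac{\lambda pq}{20d}\cdot\frac{S(\cW)}{\|\cW\|^2}.
\]
\end{lemma}
{\bf Proof:} In $\cW^\xi$, let $I_j$ be the sum of the squares of the weights and
biases entering hidden layer $j$, and let $O_j$ be the sum of the squares of the
weights leaving it. Multiplying the former by $c>0$ and the latter by $1/c$ does
not change the function computed, and
$\inf_{c>0}(c^2I_j+O_j/c^2)=2\sqrt{I_jO_j}$. Each rescaled network has $L_2$
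criterion at least $J_2^*$. Therefore, for every $\xi$ and every $j\le d-1$,
\begin{equation}
\label{e:imbalance}
J_2(\cW^\xi)-J_2^*\ \ge\ \frac\lambda2\left(\sqrt{I_j}-\sqrt{O_j}\right)^2
\ \ge\ \frac{\lambda p^2}{4\|\cW\|^2}\,(I_j-O_j)^2,
\end{equation}
where the last step uses
$(\sqrt{I_j}+\sqrt{O_j})^2\le2(I_j+O_j)\le2\|\cW\|^2/p^2$.

Put $X_j=I_j-O_j$. This is a multilinear polynomial in the gates, so
$\E(X_j(\xi_{ki}-1))=\nu\,\E(\partial X_j/\partial\xi_{ki})$.
Fix $j\le d-2$. The gate $\xi_{ji}$ occurs in $I_j$, $O_j$ and $I_{j+1}$, with
expected coefficients $\alpha_{ji}$, $\beta_{ji}$ and $\beta_{ji}$. It does not
occur in $O_{j+1}$. Hence
\[
\E\big(X_j(\xi_{ji}-1)\big)=\nu(\alpha_{ji}-\beta_{ji}),
\qquad
\E\big(X_{j+1}(\xi_{ji}-1)\big)=\nu\beta_{ji}.
\]
The variables $(\xi_{ki}-1)/\sqrt\nu$ are orthonormal. Applying Bessel's
inequality to each $X_j$ and summing gives
\[
\sum_{j=1}^{d-1}\E X_j^2
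\ \ge\ \nu\sum_{j=1}^{d-2}\sum_i\left((\alpha_{ji}-\beta_{ji})^2+\beta_{ji}^2\right)
\ \ge\ \frac\nu5\,S(\cW),
\]
since $(\alpha+\beta)^2=((\alpha-\beta)+2\beta)^2\le5((\alpha-\beta)^2+\beta^2)$.
Now average (\ref{e:imbalance}) over $j$ and $\xi$, and use
Lemma~\ref{l:identity} and $p^2\nu=pq$. \qed

\subsection{Propagation of noise}

The next lemma allows dependent gates within a layer, which we will need for the
upper bound on $J_\lambda$. We write $\odot$ for the componentwise product.

\begin{lemma}
\label{l:noise}
Let $B=1+\|\cW\|^2$. Let $s$ be random gates with mean $1$ whose layers
$s_1,\dots,s_{d-1}$ are independent. Suppose that numbers
$\gamma_{ji}\in[0,B/p]$ satisfy
\[
\E\,\|W_{j+1}((s_j-{\bf 1})\odot\bv)\|^2\le\sum_i\gamma_{ji}v_i^2
\qquad\mbox{for all $j$ and $\bv$.}
\]
Then, for every $\bx$,
\[
\E\big(\cD(\cW,\bx,s)-\cW(\bx)\big)^2
\le d\,(2B/p)^{d-2}\,(1+\|\bx\|^2)\sum_{j,i}\gamma_{ji}\alpha_{ji}.
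\]
\end{lemma}
{\bf Proof:} Let $\tilde\bz_j$ and $\bz_j$ be the activations entering layer $j$
with and without the gates. Put $\tilde\bh_j=\sigma(\tilde\bz_j)$,
$\bh_j=\sigma(\bz_j)$ and $\bh_0=\bx$. By Cauchy--Schwarz,
$h_{ji}^2\le\alpha_{ji}(1+\|\bh_{j-1}\|^2)$. Summing over $i$ gives
$1+\|\bh_j\|^2\le B(1+\|\bh_{j-1}\|^2)$, so
$h_{ji}^2\le\alpha_{ji}B^{j-1}(1+\|\bx\|^2)$. Next,
\[
\tilde\bz_{j+1}-\bz_{j+1}
=W_{j+1}\big(s_j\odot(\tilde\bh_j-\bh_j)\big)
+W_{j+1}\big((s_j-{\bf 1})\odot\bh_j\big).
\]
For fixed $\bv$, the bias-variance decomposition gives
$\E\|W_{j+1}(s_j\odot\bv)\|^2\le(B+B/p)\|\bv\|^2$. Also, $s_j$ is independent of
$\tilde\bh_j$, and $\sigma$ is $1$-Lipschitz. So
$\Delta_j=(\E\|\tilde\bz_j-\bz_j\|^2)^{1/2}$ satisfies $\Delta_1=0$ and
\[
\Delta_{j+1}\le\sqrt{2B/p}\;\Delta_j
+\Big(B^{j-1}(1+\|\bx\|^2)\sum_i\gamma_{ji}\alpha_{ji}\Big)^{1/2}.
\]
Unrolling this recursion gives
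$\Delta_d\le(2B/p)^{(d-2)/2}(1+\|\bx\|^2)^{1/2}
\sum_j(\sum_i\gamma_{ji}\alpha_{ji})^{1/2}$,
and Cauchy--Schwarz finishes the proof. \qed

\begin{lemma}
\label{l:gap}
For every $\cW$ and $\bx$,
\[
(\cW(\bx)-\oW(\bx))^2\le C\,(1+\|\cW\|^2)^{d-2}\,S(\cW)\,(1+\|\bx\|^2).
\]
\end{lemma}
{\bf Proof:} Take $s_j=\xi_j$ for $j\le d-2$ and $s_{d-1}={\bf 1}$. The output is
affine in the last layer of gates, so $\E\,\cD(\cW,\bx,s)=\oW(\bx)$.
Lemma~\ref{l:noise} applies with $\gamma_{ji}=\nu\beta_{ji}$ for $j\le d-2$ and
$\gamma_{d-1,i}=0$. Now use $\alpha\beta\le(\alpha+\beta)^2$ and Jensen's
inequality. \qed

\begin{lemma}
\label{l:upper}
Let $\cU$ be a depth-$d$ network of any width, and let $B=1+\|\cU\|^2$. For all
$n\ge1$ and $\lambda\ge0$,
\[
e(n,\lambda)\le\Big(\|\cU-f\|_P+\sqrt{CB^d/n}\Big)^2+\frac\lambda2\|\cU\|^2 .
\]
\end{lemma}
{\bf Proof:} Here $U_j$, $\alpha_{ji}$ and $\beta_{ji}$ refer to $\cU$. If all
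weights leaving some hidden layer are zero, then $\cU$ computes a constant, and
the network with only an output bias meets the bound. Otherwise, put
$\pi_{ji}=\beta_{ji}/\sum_k\beta_{jk}$. Build a random width-$n$ network $\cV$
by drawing $n$ nodes from each hidden layer $j$ of $\cU$, independently with
probabilities $\pi_{ji}$, and weighting each copy of node $i$ by
$1/(n\pi_{ji})$. The copies of a node have expected total weight $1$ (or $0$ if
$\pi_{ji}=0$), and the layers are independent. Hence
$\E\|\cV\|^2\le\|\cU\|^2$.

Under dropout, $\cD(\cV,\bx,\xi)=\cD(\cU,\bx,s)$, where $s_{ji}$ is
$1/(n\pi_{ji})$ times the sum of the dropout gates of the copies of node $i$.
If $\pi_{ji}=0$ the node has no outgoing weights, and we set $s_{ji}=1$. Over the
draws and the dropout together, these gates have mean $1$ and independent layers.
For fixed $\bv$, the vector $U_{j+1}(s_j\odot\bv)$ is an average of $n$ i.i.d.\
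vectors, each with second moment
\[
\frac1p\sum_{i:\,\pi_{ji}>0}\frac{\beta_{ji}v_i^2}{\pi_{ji}}\le\frac Bp\|\bv\|^2 .
\]
So Lemma~\ref{l:noise} applies with $\gamma_{ji}=B/(pn)$, and
$\|\cD(\cU,\cdot,s)-\cU\|_P^2\le CB^d/n$. By (\ref{e:excess}) and the triangle
inequality, $\E J_\lambda(\cV)-R^*$ is at most the stated bound. Some outcome of
the draws does at least as well. \qed

\subsection{Proof of the main theorem}

We prove a sharper statement, which allows approximate minimizers and adapts to
the complexity of $f$. Put
\[
B_\lambda=1+\frac{2(J_2^*-R^*)}{\lambda},
\qquad
\tau=\sqrt{\frac{B_\lambda^{\,d-1}}{\lambda n}} .
\]
For $\lambda\le1$, the zero network shows that $B_\lambda\le C/\lambda$. If a
depth-$d$ network $\cU$ computes $f$, then $B_\lambda\le1+\|\cU\|^2$ for every
$\lambda$.

\begin{theorem}
\label{t:refined}
Suppose that $\lambda>0$, $\tau\le1$ and $0\le\eta\le1$. Every $\eta$-minimizer
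$\cW$ satisfies
\begin{align}
J_\lambda(\cW)-J_2^*&\le C\lambda B_\lambda(\tau+\eta),\label{e:r1}\\
S(\cW)&\le CB_\lambda^2(\tau+\eta),\label{e:r2}\\
(\cW(\bx)-\oW(\bx))^2&\le CB_\lambda^{\,d}(\tau+\eta)(1+\|\bx\|^2)
   \quad\mbox{for all $\bx$},\label{e:r3}\\
R(\cW)-R^*&\le C\lambda B_\lambda+CB_\lambda^{\,d}(\tau+\eta).\label{e:r4}
\end{align}
\end{theorem}
{\bf Proof:} Apply Lemma~\ref{l:upper} along a sequence of networks with
$J_2(\cU)\to J_2^*$. Along this sequence,
$\limsup(1+\|\cU\|^2)\le B_\lambda$ and
$\limsup\|\cU-f\|_P^2\le\lambda B_\lambda$. Expanding the square gives
\[
e(n,\lambda)\le J_2^*-R^*+C\sqrt{\lambda B_\lambda^{\,d+1}/n}+CB_\lambda^{\,d}/n
=J_2^*-R^*+C\lambda B_\lambda(\tau+\tau^2).
\]
Since $\tau\le1$, this also shows that $e(n,\lambda)\le C\lambda B_\lambda$, and
(\ref{e:r1}) follows. Moreover,
\[
\|\oW-f\|_P^2+\frac\lambda2\|\cW\|^2\le J_\lambda(\cW)-R^*\le C\lambda B_\lambda ,
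\]
so $1+\|\cW\|^2\le CB_\lambda$. Lemma~\ref{l:lower} and (\ref{e:r1}) now give
(\ref{e:r2}), and Lemma~\ref{l:gap} gives (\ref{e:r3}). Finally, (\ref{e:r4})
follows from $R(\cW)-R^*\le2\|\oW-f\|_P^2+2\|\cW-\oW\|_P^2$. \qed

\noindent{\bf Proof} (of Theorem~\ref{t:main}):
Since $B_\lambda\le C/\lambda$, we have $\tau\le C\lambda^{-d/2}n^{-1/2}$, which
is at most $1$ under the assumption on $n$. We also have
$B_\lambda^{\,d}\tau\le C\eps^2$. Taking $\eta=0$ in (\ref{e:r3}) and
(\ref{e:r2}) gives (a) and (b), while (\ref{e:r1}) gives
\begin{equation}
\label{e:value}
J_\lambda(\cW)\le J_2^*+C\eps^2 .
\end{equation}
By Jensen's inequality and (a),
$\sqrt{R(\cW)}\le\sqrt{J_D(\cW)}+C\eps$. Comparison with the zero network gives
$J_D(\cW)\le\E y^2$, so $R(\cW)\le J_D(\cW)+C\eps$. Together with
(\ref{e:value}), this proves (c). The last claim follows from (c), since
$R\le J_2$ and $J_2^*\to R^*$. \qed

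\section{Consequences}
\label{s:consequences}

\subsection{Learning from a random sample}

Part (a) of Theorem~\ref{t:main} holds at inputs that were not seen in training.
This lets us bound the test error of the network that is actually used for
prediction.

\begin{theorem}
\label{t:sample}
Suppose that $\|\bx\|\le1$ and $|y|\le1$ under $P$, and let $\lambda$ and $n$ be
as in Theorem~\ref{t:main}. Let $\cW$ minimize the training criterion for the
empirical distribution of $m$ independent examples. Then
\[
\E R(\cW)-R^*\le2(J_2^*-R^*)+\frac{C}{\sqrt{\lambda^{3d}n}}
+\frac{C}{\sqrt{\lambda^{2d}m}} .
\]
The right side tends to $0$ for every such $P$ if $\lambda\to0$,
$\lambda^{3d}n\to\infty$ and $\lambda^{2d}m\to\infty$.
\end{theorem}
{\bf Proof:} We use the following bound \cite[Theorem 1]{GRS18}. On $m$ inputs of
norm at most $r$, the class of bias-free ReLU networks whose $d$ weight matrices
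have Frobenius norm at most $M$ has Rademacher complexity at most
$r(\sqrt{2d\ln2}+1)M^d/\sqrt m$.

Comparison with the zero network gives $\|\cW\|^2\le2/\lambda$, so
$\|\cW^\xi\|^2\le2/(p^2\lambda)$ for all $\xi$. By carrying a constant $1$
through the layers, we can compute $\cW^\xi(\bx)-b$ with a bias-free network
having $r=\sqrt2$ and $M^2=C/\lambda$. In particular
$|\cW^\xi(\bx)-b|\le C\lambda^{-d/2}$. The optimal $b$ makes the mean residual
zero, so $|b|\le C\lambda^{-d/2}$ too. Thus every $\cW^\xi$ lies in a fixed
class that is bounded by $C\lambda^{-d/2}$ and has Rademacher complexity at most
$C\lambda^{-d/2}/\sqrt m$.

Let hats denote empirical quantities. Symmetrization and contraction give
$\E\sup(R-\hat R)\le C\lambda^{-d}/\sqrt m$ over this class. Averaging over
$\xi$, and then using (\ref{e:value}) for the empirical distribution and
$\E\hat J_2^*\le J_2^*$, we get
\[
\E J_D(\cW)\le\E\hat J_\lambda(\cW)+C\lambda^{-d}/\sqrt m
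\le J_2^*+C\eps^2+C\lambda^{-d}/\sqrt m .
\]
By (\ref{e:excess}) and Theorem~\ref{t:main}(a),
$R(\cW)-R^*\le2(J_D(\cW)-R^*)+C\eps^2$. \qed

\subsection{Other losses}

\begin{theorem}
\label{t:losses}
Allow any number of linear outputs. Replace the square loss by a loss
$\ell\ge0$ that is $L$-Lipschitz in the output vector and has
$\E\,\ell({\bf 0},y)\le L$. Then parts (a) and (b) of Theorem~\ref{t:main} hold,
with the Euclidean norm in (a), and with $C$ depending only on $d$, $p$, $L$ and
a bound on $\E\|\bx\|^2$.
\end{theorem}
{\bf Proof:} The proofs of Lemmas~\ref{l:identity}--\ref{l:gap} do not use the
form of the loss or the number of outputs. Every network that does as well as
the zero network, under $J_2$ or $J_\lambda$, has squared norm at most
$2L/\lambda$. The construction in Lemma~\ref{l:upper} and the Lipschitz condition
therefore give $\inf J_\lambda\le J_2^*+C\lambda^{-d/2}n^{-1/2}$. By
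Lemma~\ref{l:lower}, a minimizer has
$S(\cW)\le C\lambda^{-2-d/2}n^{-1/2}$. This gives (b), and Lemma~\ref{l:gap}
gives (a). \qed

This covers the cross-entropy loss on logits. In that case the softmax of
$\oW(\bx)$ is the normalized geometric mean of the predictions of all thinned
networks, which is the quantity that weight scaling was introduced to approximate
\cite{HSKSS12}.

\subsection{Dropping the inputs}
\label{s:inputs}

In the model of \cite{HL18}, the input nodes have dropout gates too. We can now
identify the function learned in that model as the weight decay is relaxed.

\begin{theorem}
\label{t:inputs}
Suppose that the inputs are also kept with probability $p$, and that $\bx$ has a
density $\rho$ with $\rho(\bz)\le\rho(p\bz)$ for all $\bz$. If $\lambda_n\to0$
and $n\lambda_n^{3d}\to\infty$, then every sequence of minimizers satisfies
\[
\E\big(\cW_n(\bx)-f(p\bx)\big)^2\to0 .
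\]
\end{theorem}
{\bf Proof:} Let $\tilde\bx=\xi_0\odot\bx$ be the gated input, and let
$\tilde f(\tilde\bx)=\E(y\mid\tilde\bx)$. The criterion is $J_\lambda$ for the
distribution of $(\tilde\bx,y)$, so Theorem~\ref{t:main} gives
$\E(\cW_n(\tilde\bx)-\tilde f(\tilde\bx))^2\to0$. Almost surely, $\tilde\bx$ has
no zero coordinate exactly when all inputs are kept. This event is independent of
$(\bx,y)$ and has probability $p^K$. On it, $\tilde\bx=\bx/p$ and
$\tilde f(\tilde\bx)=f(\bx)$. Hence $\E(\cW_n(\bx/p)-f(\bx))^2\to0$.
Substituting $\bx=p\bz$, this expectation equals
\[
p^K\!\int(\cW_n(\bz)-f(p\bz))^2\rho(p\bz)\,d\bz
\ \ge\ p^K\,\E\big(\cW_n(\bx)-f(p\bx)\big)^2 .
\]
\qed

The condition on $\rho$ holds for centered Gaussians and for uniform
distributions on convex bodies containing the origin. The theorem is a limit for
fixed $K$, and the width it requires may be very large when $K$ is large.

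\section{How much weight decay is needed}
\label{s:threshold}

We return to the square loss, with dropout at the hidden nodes only.

\begin{definition}
A \term{schedule} is a non-increasing sequence $\lambda_n\ge0$ with
$\lambda_n\to0$. A sequence $(\cW_n)$ is \term{near-optimal} if each $\cW_n$ is
an $\eta_n$-minimizer for width $n$ and decay $\lambda_n$, with $\eta_n\to0$.
The schedule is \term{consistent} if $R(\cW_n)\to R^*$ for every near-optimal
sequence.
\end{definition}

Since networks approximate $f$ arbitrarily well, Lemma~\ref{l:upper} shows that
$e(n,\lambda_n)\to0$ for every schedule. So every near-optimal sequence has
\begin{equation}
\label{e:mean}
\|\oW_n-f\|_P\to0 .
\end{equation}
Consistency can therefore fail only through weight scaling.

\begin{theorem}
\label{t:threshold}
Suppose that the inputs are bounded, that $\Var f(\bx)>0$, and that $f$ agrees
almost surely with a network with one hidden layer.
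\begin{itemize}
\item[(a)] A schedule with $n\lambda_n\to\infty$ is consistent at every depth.
\item[(b)] A schedule with $n\lambda_n\to0$ is consistent if and only if $d\le3$.
\end{itemize}
\end{theorem}

The hypotheses hold for every finitely supported $P$ with non-constant $f$:
project the inputs onto a line that separates them, and interpolate with a
piecewise linear function. Part (b) includes pure dropout, where $\lambda_n=0$.

Part (a) follows from (\ref{e:r4}), because $B_{\lambda_n}$ is bounded and so
$\tau\to0$. For $d=2$ we have $\cW=\oW$, so part (b) follows from (\ref{e:mean}).
The remaining cases are Theorems~\ref{t:deep} and~\ref{t:three} below.

Both use the familiar variance formula for the last hidden layer (see, e.g.,
\cite{ABMS21}). Let $G_i$ be the output weight of node $i$ in that layer times
the node's value under dropout, before its own gate is applied. Let
$F=b+\sum_iG_i$. Averaging over the last layer of gates gives
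\begin{equation}
\label{e:last}
J_D(\cW)-R^*=\|F-f\|_P^2+\nu\sum_i\|G_i\|_P^2
\ \ge\ \|F-f\|_P^2+\frac\nu n\Big(\sum_i\|G_i\|_P\Big)^2 .
\end{equation}
Since $\|F-f\|_P+\sum_i\|G_i\|_P\ge\|f-b\|_P$, Cauchy--Schwarz yields
\begin{equation}
\label{e:floor}
e(n,\lambda)\ \ge\ \frac{\Var f(\bx)}{1+n/\nu}.
\end{equation}

\subsection{Three or more hidden layers}
\label{s:deep}

\begin{theorem}
\label{t:deep}
Let $d\ge4$. Suppose that the inputs are bounded, that $\Var f(\bx)>0$, and that
the schedule has $n\lambda_n\to0$. There are a set $\cN$ of widths, of density
one, and a near-optimal sequence $(\cV_n)$ with the following property. For every
network $g$ with one hidden layer, some near-optimal sequence $(\cW_n)$ has
\[
\cW_n(\bx)=\cV_n(\bx)+g(\bx)\qquad\mbox{for all $\bx$ and all large $n\in\cN$.}
\]
Furthermore, some near-optimal sequence has $R(\cW_n)\to\infty$ along $\cN$.
\end{theorem}

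The proof uses a small network that detects whether dropout is in effect.

\begin{lemma}
\label{l:switch}
Let $d\ge4$, let $r>0$, and let $g$ be a network with one hidden layer. There is
a constant $C_g$ such that, for every $k\ge1$, some depth-$d$ network $\cT$ of
width at most $2k+C_g$ has $\|\cT\|^2\le C_g$, $\cT(\bx)=g(\bx)$ for all $\bx$,
and
\[
\E_\xi\,\cD(\cT,\bx,\xi)^2\le C_g\exp(-pk/8)\qquad\mbox{whenever $\|\bx\|\le r$.}
\]
\end{lemma}
{\bf Proof:} By adding a constant node, we may assume that $g$ has no output
bias. Let $\tilde g$ be the output of $g$ with gates, and let $A$ bound
$|\tilde g|$ over all dropout gates and all $\|\bx\|\le r$.

The first layer of $\cT$ holds the hidden nodes of $g$, and one more node with
constant value $1$, whose gate we call $\zeta$. The second layer has two nodes
computing $\sigma(\pm\tilde g)$, with gates $\xi^\pm$. It also has two blocks of
size $k$, with average gates $t_1$ and $t_2$, computing
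\[
u_1=\sigma(1-\zeta)\qquad\mbox{and}\qquad u_2=\sigma((\zeta-1)/\nu).
\]
The third layer has two nodes, computing
\[
\sigma\Big(\xi^\pm\sigma(\pm\tilde g)-\frac{2A}p\,(t_1u_1+t_2u_2)\Big).
\]
Any further hidden layers copy these two values, and the output is their
difference. The norm of $\cT$ does not depend on $k$.

When all gates are $1$, we have $u_1=u_2=0$, so the output is $g(\bx)$. Under
dropout, $\zeta\in\{0,1/p\}$, so one of $u_1,u_2$ equals $1$. If the
corresponding block has average gate at least $1/2$, both third-layer nodes are
zero, and so is the output. By the Chernoff bound this fails with probability at
most $\exp(-pk/8)$. The output never exceeds $Ap^{-d}$ in magnitude. \qed

\noindent{\bf Proof} (of Theorem~\ref{t:deep}):
We first show that, at most widths, about $\sqrt n$ nodes per layer can be
spared. Put $e_n=e(n,\lambda_n)$ and $n'=n-\lfloor\sqrt n\rfloor$. The sequence
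$e_n$ is non-increasing, and $1/e_n=O(n)$ by (\ref{e:floor}). For $N\ge2$ and
$l=\lfloor\sqrt{2N}\rfloor$, telescoping gives
\[
\sum_{n=N+1}^{2N}\ln\frac{e_{n'}}{e_n}
\le\sum_{n=N+1}^{2N}\ln\frac{e_{n-l}}{e_n}
\le l\,\ln\frac{e_1}{e_{2N}}=O(\sqrt N\ln N).
\]
The terms are non-negative, so only $O(N^{3/4}\ln N)$ of them exceed $n^{-1/4}$.
Thus $\cN=\{n\ge2:\ln(e_{n'}/e_n)\le n^{-1/4}\}$ has density one.

For $n\in\cN$ we have $e(n',\lambda_n)\le e_{n'}$, so there is a network $\cV_n$
of width $n'$ with
\[
J_{\lambda_n}(\cV_n)-R^*\le(1+1/n)\,e_{n'}=(1+o(1))\,e_n .
\]
Pad it to width $n$. For $n\notin\cN$, let $\cV_n=\cW_n$ be any
$(1/n)$-minimizer.

Now fix $g$, and take $\cT$ from Lemma~\ref{l:switch} with
$k=\lfloor\sqrt n/3\rfloor$. For large $n\in\cN$, it fits into the unused nodes
of $\cV_n$. Let $\cW_n$ run the two networks side by side and add $a_n$ times the
output of $\cT$ to that of $\cV_n$, where $1\le|a_n|\le n$ and
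$a_n^2n\lambda_n\to0$. This increases $\sqrt{J_D-R^*}$ by at most
$n\sqrt{C_g}\exp(-pk/16)$, and the weight-decay term by at most
$\lambda_na_n^2C_g$. So $J_{\lambda_n}$ increases by $o(1/n)$, which is
$o(e_n)$. Hence $(\cW_n)$ is near-optimal, and
$\cW_n(\bx)=\cV_n(\bx)+a_ng(\bx)$.

Taking $a_n=1$ proves the first claim. For the second, take $g=1$, let
$|a_n|\to\infty$ slowly enough, and choose its sign so that
$a_n\E(\cV_n(\bx)-f(\bx))\ge0$. Then $R(\cW_n)-R^*\ge a_n^2$. \qed

This construction also explains why we penalize hidden biases. When $g=1$, the
first layer of $\cT$ has biases but no non-zero weights. Scaling that layer up
and the later layers down, as in the rescaling theorem of \cite{HL18}, makes
every weight of $\cT$ arbitrarily small without changing its output under any
gates. If hidden biases were free, near-optimal sequences with diverging risk
would therefore exist for every schedule.

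\subsection{Two hidden layers}

\begin{theorem}
\label{t:three}
Let $d=3$, and suppose that $f$ agrees almost surely with a network with one
hidden layer. Then every schedule with $n\lambda_n\to0$ is consistent.
\end{theorem}

Weight decay is too weak to help here, so we need a different argument. We show
that optimality leaves almost no noise in the values of the second hidden layer,
and that a ReLU with little noise in its value is accurately weight-scaled.
Define
\[
\Phi(g)=\inf_{c\in\R}\big(\|\sigma(g-c)\|_P+\|\sigma(c-g)\|_P\big),
\]
and note that $|\Phi(g)-\Phi(g')|\le2\|g-g'\|_P$. The following lemma is proved
in Appendix~\ref{a:cancel}, with a network that cancels the noise from its first
layer.

\begin{lemma}
\label{l:cancel}
Under the assumptions of Theorem~\ref{t:three}, if $n\lambda_n\to0$ then
$\limsup_n n\,e(n,\lambda_n)\le\nu\,\Phi(f)^2$.
\end{lemma}

\begin{lemma}
\label{l:jensen}
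If $z$ is an affine function of dropout gates, then
$\big(\E\sigma(z)-\sigma(\E z)\big)^2\le\frac4{pq}\Var\,\sigma(z)$.
\end{lemma}
{\bf Proof:} Let $X=z-\E z$ and $v=\E X^2$. We may assume that $v>0$. A gate has
kurtosis $(p^3+q^3)/(pq)\le1/(pq)$, and $3\le1/(pq)$, so expanding the fourth
power gives $\E X^4\le v^2/(pq)$. By H\"older's inequality,
$(\E|X|)^2\ge v^3/\E X^4\ge pq\,v$. On the other hand,
$\E|X|=2\E\sigma(-X)\le2\sqrt{v\,\Pr(X\le0)}$. Hence $\Pr(X\le0)\ge pq/4$.
On this event $\sigma(z)\le\sigma(\E z)\le\E\sigma(z)$, so the event contributes
at least $\frac{pq}4(\E\sigma(z)-\sigma(\E z))^2$ to the variance of
$\sigma(z)$. \qed

\noindent{\bf Proof} (of Theorem~\ref{t:three}):
Let $\cW=\cW_n$ be near-optimal. By (\ref{e:last}) and Lemma~\ref{l:cancel},
\[
\sum_i\|G_i\|_P\le\Phi(f)+o(1).
\]
Let $\oG_i=\E_\xi G_i$, so that $\oW=b+\sum_i\oG_i$. Each $\oG_i$ has the sign of
its output weight. So $\sigma(\oW-b)$ is at most the sum of the $\oG_i$ with
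positive output weights, and $\sigma(b-\oW)$ is at most the sum of the remaining
$|\oG_i|$. With (\ref{e:mean}), this gives
\[
\sum_i\|\oG_i\|_P\ge\Phi(\oW)\ge\Phi(f)-o(1).
\]
Since $\|G_i-\oG_i\|_P^2=\|G_i\|_P^2-\|\oG_i\|_P^2$, Cauchy--Schwarz yields
\[
\Big(\sum_i\|G_i-\oG_i\|_P\Big)^2
\le\sum_i\big(\|G_i\|_P-\|\oG_i\|_P\big)\cdot\sum_i\big(\|G_i\|_P+\|\oG_i\|_P\big)
\to0 .
\]
Because $d=3$, the activation of each node in the last hidden layer is, for fixed
$\bx$, an affine function of the first-layer gates. Its mean is the activation
without dropout. Lemma~\ref{l:jensen} therefore gives
\[
\|\cW-\oW\|_P\le\frac2{\sqrt{pq}}\sum_i\|G_i-\oG_i\|_P\to0 ,
\]
and (\ref{e:mean}) completes the proof. \qed

\section{Conclusions}
\label{s:conclusions}

The dropout criterion never evaluates the network that is used for prediction.
With three or more hidden layers, a nearly optimal value of that criterion gives
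no bound on this network's risk. Weight decay much stronger than $1/n$ restores
the connection on finite data sets, and slowly vanishing weight decay restores it
for every distribution. It does so by requiring most subnetworks to have balanced
layers, which rules out heavy nodes. In this sense dropout with weight decay
prevents a deep network from relying on individual nodes, as Hinton, et al
\cite{HSKSS12} proposed.

Theorem~\ref{t:main}(c) also limits what hidden-node dropout can contribute. For
fixed $\lambda$ and large width, its minimizers nearly minimize the plain $L_2$
criterion. Any advantage over weight decay must then come from finite width, from
the choice among near-minimizers, or from the course of optimization.

Several questions remain. Our bounds are exponential in the depth, and we do not
claim that the rate $n^{-1/4}$ is optimal. Theorem~\ref{t:threshold} leaves open
the window where $n\lambda$ tends to a positive constant. Theorem~\ref{t:deep}
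concerns near-minimizers, so the dropout aversion of exact minimizers without
weight decay is still unknown for $d\ge4$.

\small
\normalsize

\appendix

\section{Table of Notation}

\begin{tabular}{|c|l|}
\hline
Notation & Meaning \\ \hline
$K,\ n,\ d$ & number of inputs, width, and depth (there are $d-1$ hidden layers) \\
$p,\ q,\ \nu$ & keep probability, drop probability, and gate variance $q/p$ \\
$\xi$ & the dropout gates \\
$\cD(\cW,\bx,s)$ & output of $\cW$ on $\bx$ with gates $s$ \\
$\cW(\bx),\ \oW(\bx)$ & weight-scaled prediction and ensemble mean \\
$\cW^\xi$ & $\cW$ with each hidden node weighted by its gate \\ \hline
$\alpha_{ji},\ \beta_{ji}$ & squared norms entering and leaving node $i$ of layer $j$ \\
$S(\cW)$ & the concentration of $\cW$ \\ \hline
$f,\ R,\ R^*$ & regression function, risk, and Bayes risk \\
$J_D,\ J_2,\ J_\lambda$ & criteria with dropout, with weight decay, and with both \\
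$J_2^*$ & infimum of $J_2$ over all widths \\
$e(n,\lambda)$ & infimum of $J_\lambda-R^*$ at width $n$ \\
$B_\lambda$ & $1+2(J_2^*-R^*)/\lambda$ \\ \hline
\end{tabular}

\section{Proof of Lemma~\protect\ref{l:cancel}}
\label{a:cancel}

The idea is that a single kept node reports its value exactly. Comparing it with
a block of copies therefore measures the block's error, which can then be
subtracted at the output.

Write $f=c_0+\sum_{k=1}^rc_k\phi_k$, where each $\phi_k$ is a ReLU of an affine
function of $\bx$. Fix $\kappa>0$. Choose $b$, and numbers
$a_\pm>\|\sigma(\pm(f-b))\|_P$, with $a_++a_-\le\Phi(f)+\kappa$. Fix an integer
$T\ge1$, and put $M=T^4$ and $\delta=T/\sqrt n$. We take $n$ so large that
$\delta<1$ and $\lfloor n/r\rfloor-M\ge n/(2r)$. The constants in $O(\cdot)$
below depend on neither $T$ nor $n$.

For each $k$, the first layer has a block of size $\lfloor n/r\rfloor-M$
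computing $\phi_k$, with average gate $t_k$. It also has $M$ single nodes
computing $\phi_k$, with gates $\xi_{k1},\dots,\xi_{kM}$ whose average is $t'_k$.
Put
\[
u_k=1-(1-\delta)t_k=\delta+(1-\delta)(1-t_k).
\]

For each $k$ and each $i\le M$, the second layer has a \term{comparison node}
computing
\[
\sigma\big(p\,\xi_{ki}\phi_k-(1-\delta)t_k\phi_k\big)=p\,\xi_{ki}\,\phi_k\,\sigma(u_k).
\]
The equality holds because $p\,\xi_{ki}\in\{0,1\}$ and $\phi_k\ge0$. This node
has output weight $c_k/(pM)$. The other $n-rM$ nodes form two blocks, of sizes
$n_\pm=(1+o(1))\,n\,a_\pm/(a_++a_-)$. These compute $\sigma(\pm z)$ and have
output weights $\pm1$, where
\[
z=c_0-b+(1-\delta)\sum_kc_kt_k\phi_k=f-b-\sum_kc_k\phi_ku_k .
\]
The output bias is $b$. Since forming blocks preserves the norm, $\|\cW\|$ is
bounded as $n\to\infty$ with $T$ fixed. So the weight-decay term is $o(1/n)$.

We now evaluate the equality in (\ref{e:last}). Using $\sigma(u)-u=\sigma(-u)$,
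\[
F-f=\sum_kc_k\phi_k\big(t'_k\sigma(u_k)-u_k\big)
=\sum_kc_k\phi_k\big((t'_k-1)\sigma(u_k)+\sigma(-u_k)\big).
\]
As $t_k$ is an average of at least $n/(2r)$ independent gates,
$\E(t_k-1)^2=O(1/n)$ and $\E(t_k-1)^4=O(1/n^2)$. In particular,
$\E u_k^2=O(T^2/n)$. Since $t'_k$ is independent of $u_k$,
\[
\E\big((t'_k-1)\sigma(u_k)\big)^2\le\frac\nu M\,\E u_k^2=O\Big(\frac1{T^2n}\Big).
\]
Also $\sigma(-u_k)\le\sigma(|t_k-1|-\delta)\le(t_k-1)^2/\delta$, so
$\E\,\sigma(-u_k)^2=O(1/(T^2n))$. The gates are independent of $\bx$, and
therefore $\|F-f\|_P^2=O(1/(T^2n))$.

Each comparison node has $G_i=c_k\xi_{ki}\phi_k\sigma(u_k)/M$. Together these
nodes contribute $O(T^2/(Mn))=O(1/(T^2n))$ to $\sum_i\|G_i\|_P^2$. Since
$\|z-(f-b)\|_P\to0$, the two blocks contribute
\[
\frac{\|\sigma(z)\|_P^2}{n_+}+\frac{\|\sigma(-z)\|_P^2}{n_-}
\le(1+o(1))\,\frac{(a_++a_-)^2}n .
\]
Altogether,
$\limsup_n n\,e(n,\lambda_n)\le\nu(\Phi(f)+\kappa)^2+O(1/T^2)$.
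Let $T\to\infty$ and $\kappa\to0$. \qed

\end{document}
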